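# The Exact Price of Tuning Free Estimation in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP), LASSO and most other sparse estimators have parameters that must be set from the sparsity $k_0$ or the noise variance $\sigma^2$. This article determines the cost of removing such tuning, for all algorithms at once. Take any polynomially large family of estimators of a Gaussian mean in $\mathbb R^n$, with no regularity assumed. Let $\rho<1$ be the squared error of the best of them on the observed data, in units of $n\sigma^2$. We give a procedure that calls the estimators as black boxes, is told neither the sparsity nor the noise level, and has error $(1+o(1))\rho/(1-\rho)$ up to an additive term $n^{-1/2+o(1)}$. No smaller function of $\rho$ is possible, and we characterize all attainable guarantees. We then prove that, in any signal model where denoising is possible, the price vanishes if and only if $\sigma^2$ can be estimated consistently. As an application, we obtain a tuning free oracle inequality for sparse regression that gives the squared prediction error $(2+o(1))\sigma^2k_0\log(p/k_0)$ for every design matrix.

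## I. Introduction

Let $y=\mu+w$ be observed in $\mathbb R^n$, where $w\sim\mathcal N(0,\sigma^2I_n)$ and both $\mu$ and $\sigma$ are unknown. The motivating case is sparse regression, where $\mu=X\beta$ for a known $n\times p$ matrix $X$ and a vector $\beta$ with $k_0$ nonzero entries. We allow $\mu$ to be arbitrary and assume only that $2^{-n}\le\sigma\le2^n$. An estimate is judged by the loss
$$L(\hat\mu)=\frac{\|\hat\mu-\mu\|^2}{n\sigma^2}.$$
Returning $y$ itself has loss close to one.

An algorithm with tuning parameters is a *family* $\{A_1,\dots,A_M\}$ of measurable maps $\mathbb R^n\to\mathbb R^n$, one for each setting of the parameters. The maps may depend on a random seed independent of $y$. A sequence of families is *polynomial* if $M=n^{O(1)}$. For OMP, the members are the fits after $0,1,\dots,n$ iterations. Define
$$\rho(z)=\min_j L(A_j(z)),\qquad \rho=\rho(y).$$
We call $\rho$ the *oracle loss*. It is at most the loss of any rule that selects a member using $k_0$, $\sigma^2$ or even $\mu$. A *tuning free* estimator may use $y$, the family and random numbers, but not $\mu$ or $\sigma$. We study two questions.

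**Q1).** How close to $\rho$ can a tuning free estimator be guaranteed to come, whatever the algorithm and the signal?

**Q2).** In which signal models can it attain $\rho$ itself?

### A. Tuning parameter free sparse recovery

Kallummil and Kalyani [1] proposed TF-OMP, which selects the OMP iteration with the smallest ratio of successive residual norms. They applied the same idea to the robust regression algorithm GARD, and asked for tuning free versions of other algorithms. Their later work [2], [3] gives support recovery guarantees under restricted isometry and signal strength conditions. The square root LASSO [4] removes $\sigma$ from LASSO. Each of these results concerns a particular algorithm and a restricted class of designs.

Some price is unavoidable. Verzelen [5] showed that, for fixed designs, no estimator adapts to both $k_0$ and $\sigma^2$ when $k_0\log(p/k_0)$ is large compared with $n$.

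### B. Contribution of this article

1. We construct one procedure, tuning free residual selection (TF-RS), that attains the loss $\rho/(1-\rho)$ for every family and every $\mu$ (Theorem 1). The comparison is with the realized oracle loss on the same data.
2. We answer Q1 (Theorem 3). A continuous guarantee $f(\rho)$ is attainable if and only if it dominates, for some $a\in[0,1]$, the curve
$$f_a(\rho)=1-2a+\frac{a^2}{1-\rho}=\rho+\frac{(1-a-\rho)^2}{1-\rho}.\tag{1}$$
The only such curve that vanishes at zero is $f_1(\rho)=\rho/(1-\rho)$.
3. We answer Q2 (Theorems 2 and 4). All tuning reduces to the choice of one scalar, whose correct value is $\sigma^2$. Oracle performance is possible exactly when this scalar can be estimated.
4. We obtain a tuning free estimator for sparse regression whose loss is asymptotically at most $\binom p{k_0}^{2/n}-1$ for every design (Theorem 5).

### C. Notations used

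$\|\cdot\|$ is the Euclidean norm, $\angle(\cdot,\cdot)\in[0,\pi]$ is the angle between two vectors, and $[N]=\{1,\dots,N\}$. $P_J$ projects onto the span of the columns of $X$ indexed by $J$. The density of $\mathcal N(0,I_n)$ is $\phi$. We fix $\bar\rho<1$ and take $n\ge2$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. In Theorems 1 and 2 they depend only on $\bar\rho$.

For $z\sim\mathcal N(0,I_m)$, a fixed vector $a$ and $x>0$, each of the bounds
$$\big|\|z\|^2-m\big|\le2\sqrt{mx}+2x,\qquad |\langle z,a\rangle|\le\sqrt{2x}\,\|a\|\tag{2}$$
fails with probability at most $2e^{-x}$. The first is from [6]. By Pinsker's inequality, for $t\ge0$,
$$\mathrm{TV}\big(\mathcal N(\mu,\sigma^2I_n),\ \mathcal N(\mu,(1+t)\sigma^2I_n)\big)\le t\sqrt n/2.\tag{3}$$

### D. Organization of this article

Section II reviews earlier selection rules. Section III describes TF-RS and Section IV analyses it. Section V answers Q1 and Q2. Section VI treats sparse regression with an arbitrary design.

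## II. Choosing Among Estimators: Prior Art

### A. Oracle inequalities

For linear estimators, generalized cross validation [7] and minimal penalties [8] are asymptotically optimal under suitable conditions without knowledge of $\sigma^2$. For Lipschitz estimators and known $\sigma^2$, Bellec and Zhang [9] analyse selection by Stein's unbiased risk estimate. OMP is discontinuous and belongs to neither class.

Baraud, Giraud and Huet [10] allow arbitrary estimators and unknown $\sigma^2$. Their bound is a constant multiple of the oracle risk plus a term involving the dimension and weight of an approximating linear space. This term need not be small when the oracle loss is.

### B. Noise injection and divergence free estimators

Adding artificial noise to split a Gaussian sample is a standard device when $\sigma^2$ is known [11], [12]. Correlating an estimator with injected noise is the Monte Carlo method for computing its divergence [13], [14]. Rescaling a residual so that the divergence of the estimator vanishes appears in [7] and in orthogonal approximate message passing [15]. TF-RS uses all three ideas.

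The closest work is that of Tachella, Davies and Jacques [16]. Given the distribution of $y$, they find the best denoiser with zero expected divergence. Its normalized risk is $\rho/(1-\rho)$, with $\rho$ the normalized Bayes risk. They also note that a Gaussian signal cannot be separated from the noise. The formula is therefore known at the population level, for that constrained class. We show that it governs arbitrary estimators, deterministic signals and a single observation. Estimating the noise level from one observation with a known signal law is studied in [17].

## III. Tuning Free Residual Selection

TF-OMP examines the lengths of residuals. TF-RS examines their directions. Define
$$u_j(z)=\frac{z-A_j(z)}{\|z-A_j(z)\|},\qquad \theta(z)=\min_j\angle\big(u_j(z),\,z-\mu\big),$$
where $u_j(z)$ is a fixed unit vector if the residual vanishes. The residual $z-A_j(z)$ lies at distance $\|A_j(z)-\mu\|$ from $z-\mu$. Hence, whenever the right side below is less than one, $\theta(z)$ is acute and
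$$\sin\theta(z)\le\frac{\sigma\sqrt{n\rho(z)}}{\|z-\mu\|}.\tag{4}$$

Let $g\sim\mathcal N(0,I_n)$ be independent of $y$, and let $\tau>0$. Put $y_1=y+\tau g$, $w_1=w+\tau g$ and $\sigma_1^2=\sigma^2+\tau^2$. Gaussian regression of $g$ on $w_1$ gives
$$g=\frac{\tau}{\sigma_1^2}\,w_1+\zeta,\qquad \zeta\sim\mathcal N\Big(0,\frac{\sigma^2}{\sigma_1^2}I_n\Big)\ \text{independent of } w_1.\tag{5}$$
Thus $g$ is a fresh noisy measurement of the noise in $y_1$. If a unit vector $u$ computed from $y_1$ makes the angle $\theta$ with $w_1$, then $\langle g,u\rangle/\tau\approx n\cos\theta/\|w_1\|$. Maximizing $\langle g,u\rangle$ therefore finds a good direction. It remains to decide how far to move along it.

**Case 1) $\sigma$ is known.** The projection of $w_1$ onto $u$ can be estimated. Subtracting it from $y_1$ leaves an error of length $\|w_1\|\sin\theta$.

**Case 2) $\sigma$ is unknown.** Only the quotient $\|w_1\|/\cos\theta$ is observed. Subtracting this multiple of $u$ leaves an error of length $\|w_1\|\tan\theta$.

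Passing from $\sin^2\theta$ to $\tan^2\theta$ turns $\rho$ into $\rho/(1-\rho)$. The procedure in Table I also finds a suitable $\tau$, by doubling it until some residual correlates with $g$.

**TABLE I: Tuning free residual selection**

| | |
|---|---|
| **Input** | Observation $y$ and family $A_1,\dots,A_M$. |
| **Step 1** | Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I_n)$. Set $g=g_1$ and $\tau=2^{-2n}$. |
| **Step 2** | Form $y_l=y+\tau(g_1+\dots+g_l)$ for $l\in[N]$. The *candidates* are the $MN$ vectors $u_j(y_l)$. |
| **Step 3** | Let $\hat u$ be a candidate maximizing $\langle g,u\rangle$. If $\langle g,\hat u\rangle<\Gamma$, double $\tau$ and return to Step 2. |
| **Step 4** | Set $S=\langle g,\hat u\rangle\hat u/\tau$ and $\bar\sigma^2=n/\lVert S\rVert^2$. |
| **Output** | $\hat\mu=y_1-\bar\sigma^2S$, together with $S$ and $\bar\sigma^2$. If $\tau$ ever exceeds $2^n$, output $\hat\mu=y$, $S=0$, $\bar\sigma^2=0$. |

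The numbers $N$ and $\Gamma$ depend only on $n$. We use two settings.

- **Exact mode:** $N=\lceil\log^3n\rceil$ and $\Gamma=n^{1/4}/\log^2n$.
- **Fast mode:** $N=1$ and $\Gamma=\sqrt{n/\log n}$.

*Remark 1.* An arbitrary estimator may be good at $y$ and bad at $y_1$. The random walk in the exact mode deals with this. We will show that it almost always revisits a point where the family is about as good as at $y$.

### A. Computational complexity of TF-RS

The family is evaluated at no more than $(3n+1)N$ points, with $O(nM)$ further operations per point. One run of OMP evaluates its whole family. Any polynomial time algorithm with a polynomial parameter grid thus has a polynomial time tuning free version.

## IV. Analysis of TF-RS

Put $\lambda=\sqrt{\log(nM)}$ and $\epsilon=\lambda/\Gamma$. Let $\mathcal T$ be the set of powers of two $\tau$ satisfying
$$\frac14\le\frac{\tau\sqrt n}{\sigma\Gamma}\le\frac{16}{\sqrt{1-\bar\rho}}.$$
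This deterministic set has $O(1)$ elements and is used only in the analysis.

**Theorem 1.** *For every family, every $\mu$ and every $\sigma$, the following hold if $\epsilon\le c$.*

*(a) In the exact mode, outside an event of probability at most $C/\log n$, the condition $\rho\le\bar\rho$ implies*
$$\sqrt{L(\hat\mu)}\le\Big(1+\frac C{\log n}\Big)\sqrt{\frac{\rho}{1-\rho}}+C\epsilon .$$

*(b) In the fast mode, let $\rho^+=\max_{\tau\in\mathcal T}\rho(y+\tau g)$. Outside an event of probability at most $1/n$, the condition $\rho^+\le\bar\rho$ implies*
$$\sqrt{L(\hat\mu)}\le\sqrt{\frac{\rho^+}{1-\rho^+}}+C\epsilon .$$

For polynomial families, (a) gives
$$L(\hat\mu)\le(1+o(1))\frac{\rho}{1-\rho}+O\Big(\frac{\log^6n}{\sqrt n}\Big).$$
Part (b) reduces the remainder to $O(\log^3n/n)$. In exchange, its oracle faces a noise variance larger by the factor $1+O(1/\log n)$.

In the proofs we rescale so that $\sigma=1$. Taking $c$ small forces $n$ to be large and $\Gamma\ge1$. Then every element of $\mathcal T$ is among the scales of Table I and satisfies $\tau\le1$.

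### A. Selection and calibration of the direction

At each fixed scale, $\zeta$ in (5) is independent of $y_1,\dots,y_N$ and of the seed. Apply (2) with $x$ a large multiple of $\lambda^2$ for inner products, and of $\log n$ for norms. By a union bound, the following hold together with probability at least $1-1/n$.

**E1).** $\|w\|=\sqrt n(1+O(\epsilon))$, and $\|g_1+\dots+g_l\|\le2\sqrt{nN}$ for $l\in[N]$. At every scale, $\|w_1\|=\sigma_1\sqrt n(1+O(\epsilon))$.

**E2).** At every scale, $|\langle\zeta,a\rangle|\le C\lambda\|a\|$ whenever $a$ is a candidate, a difference of two candidates, or a difference $A_j(y_1)-A_{j'}(y_1)$.

Let $\theta_\tau$ be the smallest angle between $w_1$ and a candidate at scale $\tau$.

**Lemma 1.** *Suppose that E1 and E2 hold and that $\cos\theta_\tau\ge\frac12\sqrt{1-\bar\rho}$ for all $\tau\in\mathcal T$. Then TF-RS stops at some $\tau\in\mathcal T$. At this scale, $\hat\theta=\angle(\hat u,w_1)$ satisfies*
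$$\hat\theta\le\theta_\tau+C\epsilon,\tag{6}$$
$$\|S\|=\frac{\sqrt n}{\sigma_1}\big(\cos\hat\theta+O(\epsilon)\big),\tag{7}$$
$$\|\hat\mu-\mu\|=\|w_1\|\tan\hat\theta+O(\epsilon\sqrt n).\tag{8}$$

*Proof.* Put $\omega=w_1/\|w_1\|$ and $G=\tau\|w_1\|/\sigma_1^2$. By (5) and E2, every candidate satisfies
$$\langle g,u\rangle=G\langle\omega,u\rangle+O(\epsilon\Gamma).\tag{9}$$
By E1, $\tau\sqrt n/2\le G\le2\tau\sqrt n$ whenever $\tau\le1$.

At scales below $\mathcal T$ we have $G\le\Gamma/2$, so the procedure does not stop. At the largest scale of $\mathcal T$ we have $G\ge4\Gamma/\sqrt{1-\bar\rho}$. There the best candidate has $\langle g,u\rangle\ge2\Gamma-O(\epsilon\Gamma)\ge\Gamma$. Hence the procedure stops in $\mathcal T$, where $G\ge\Gamma/8$.

Let $u^*$ attain the angle $\theta_\tau$. Since $\langle g,\hat u-u^*\rangle\ge0$,
$$\frac G2\big(\|\hat u-\omega\|^2-\|u^*-\omega\|^2\big)\le\langle\zeta,\hat u-u^*\rangle\le C\lambda\big(\|\hat u-\omega\|+\|u^*-\omega\|\big).$$
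Thus $\|\hat u-\omega\|\le\|u^*-\omega\|+C\epsilon$. These distances equal $2\sin(\hat\theta/2)$ and $2\sin(\theta_\tau/2)$, and $\theta_\tau$ is acute. This gives (6), and in particular $\cos\hat\theta\ge\frac14\sqrt{1-\bar\rho}$.

Dividing (9) by $\tau$ and using E1 gives (7). It follows that
$$\bar\sigma^2S=\frac{n\hat u}{\|S\|}=\Big(\frac{\|w_1\|}{\cos\hat\theta}+O(\epsilon\sqrt n)\Big)\hat u .$$
The vector $w_1-\|w_1\|\hat u/\cos\hat\theta$ has length $\|w_1\|\tan\hat\theta$. Since $\hat\mu-\mu=w_1-\bar\sigma^2S$, (8) follows. ∎

### B. Returning to the observed data

The next lemma replaces any continuity assumption on the estimators. Its proof is the counting argument behind Poincaré recurrence, applied to a nearly stationary walk.

**Lemma 2.** *For any measurable $F:\mathbb R^n\to[0,B]$, any fixed $\tau$ and any $t>0$,*
$$\mathbb P\big(F(y_l)>F(y)+t\ \text{ for all } l\in[N]\big)\le\frac B{tN}+\frac{N\tau^2\sqrt n}2 .$$

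*Proof.* Set $y_0=y$ and continue the walk for $2N$ steps. Let $D_i$ be the event that $F(y_{i+l})>F(y_i)+t$ for all $l\in[N]$.

Suppose $D_i$ occurs at indices $i_1<\dots<i_m$ in $\{0,\dots,N-1\}$. Then $F$ increases by more than $t$ along each link of the chain $y_{i_1},\dots,y_{i_m},y_N$. So $m\le B/t$, and therefore $\sum_{i<N}\mathbb P(D_i)\le B/t$.

The conditional probability of $D_i$ given $y_i$ is the same function of $y_i$ for every $i$. Since $y_i\sim\mathcal N(\mu,(1+i\tau^2)I_n)$, (3) gives $\mathbb P(D_0)\le\mathbb P(D_i)+N\tau^2\sqrt n/2$. Average over $i<N$. ∎

### C. Proof of Theorem 1

Condition on the seed and work on E1 and E2.

*(b)* For $\tau\in\mathcal T$, (4) gives $\sin\theta_\tau\le\sqrt{n\rho^+}/\|w_1\|$, with $\theta_\tau$ acute. Also $\|w_1\|^2\ge n(1-C\epsilon)$. So Lemma 1 applies, and
$$\|w_1\|\tan\theta_\tau\le\sqrt{\frac{n\rho^+}{1-\rho^+-C\epsilon}}.$$
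The tangent is Lipschitz on angles bounded away from $\pi/2$. Hence (6) and (8) give the claim.

*(a)* For each $\tau\in\mathcal T$, apply Lemma 2 with $F(z)=\log(1+n\theta(z))$, $B=\log(1+\pi n)$ and $t=1/\log n$. Both terms in its bound are $O(1/\log n)$, because $\tau^2\le C\Gamma^2/n$. So, outside an event of probability $C/\log n$, the following also holds.

**E3).** For each $\tau\in\mathcal T$, some $l\in[N]$ satisfies $\theta(y_l)\le(1+2/\log n)\theta(y)+1/n$.

In the exact mode $\Gamma^2\sqrt N\le\sqrt n$. By E1, for $\tau\in\mathcal T$ and $l\in[N]$,
$$\|y_l-y\|\le2\tau\sqrt{nN}\le C\sqrt n/\Gamma\le C\epsilon\sqrt n.\tag{10}$$
Thus $w,y_1-\mu,\dots,y_N-\mu$ are within the angle $C\epsilon$ of each other, and E3 gives
$$\theta_\tau\le(1+2/\log n)\,\theta(y)+C\epsilon\qquad(\tau\in\mathcal T).\tag{11}$$

Let $\alpha=\arcsin\sqrt\rho$. By (4) and E1, $\theta(y)\le\alpha+C\epsilon$. So Lemma 1 applies, and $\hat\theta\le\alpha+2\alpha/\log n+C\epsilon$. Since $\alpha\le\tan\alpha$,
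$$\tan\hat\theta\le(1+C/\log n)\tan\alpha+C\epsilon .$$
Now use (8), together with $\|w_1\|=\sqrt n(1+O(\epsilon))$ and $\tan^2\alpha=\rho/(1-\rho)$. ∎

*Remark 2.* Every stopping rule for OMP returns a member of the OMP family. Theorem 1(a) therefore competes simultaneously with OMP given $k_0$, OMP given $\sigma^2$ and TF-OMP. It needs no condition on $X$, the signal strength or the dynamic range of $\beta$. It also covers LASSO on a grid of penalties, and GARD with the outliers included in $\mu$.

### D. Returning an output of the algorithm

The estimate $\hat\mu$ need not be a sparse fit. When the oracle loss is small, one can return an actual output of the algorithm with the same first order guarantee.

**Corollary 1.** *In the fast mode, let $\hat j$ minimize $\|A_j(y_1)-\tilde y\|$, where $\tilde y=y_1-\bar\sigma^2g/\tau$. Under the conditions of Theorem 1(b),*
$$\sqrt{L(A_{\hat j}(y_1))}\le\sqrt{\rho^+}+C(\rho^++\epsilon).$$

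*Proof.* By (5), $\tilde y-\mu=(1-\bar\sigma^2/\sigma_1^2)w_1-\bar\sigma^2\zeta/\tau$. By (4), (6) and (7),
$$|1-\bar\sigma^2/\sigma_1^2|\le\tan^2\hat\theta+C\epsilon\le C(\rho^++\epsilon).$$
Write $e_j=A_j(y_1)-\mu$. The definition of $\hat j$, E2 and $\lambda/\tau\le4\epsilon\sqrt n$ give
$$\|e_{\hat j}\|^2-\|e_j\|^2\le2\langle\tilde y-\mu,e_{\hat j}-e_j\rangle\le C\sqrt n(\rho^++\epsilon)\big(\|e_{\hat j}\|+\|e_j\|\big).$$
Divide by $\|e_{\hat j}\|+\|e_j\|$ and minimize over $j$. ∎

## V. The Price of Not Knowing the Noise Variance

### A. All tuning reduces to one scalar

The vector $S$ is computed without $\sigma$. Nevertheless, the ray $\{y-vS:v\ge0\}$ contains an estimate as good as the oracle, and that estimate lies at $v=\sigma^2$.

**Theorem 2.** *Let $\delta=\epsilon+1/\log n$. Under the conditions of Theorem 1(a), and outside the same event, there is a number $\hat\rho\in[0,\rho+C\delta]$ with the following properties.*

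**A1).** *$\bar\sigma^2/\sigma^2=1/(1-\hat\rho)+O(\delta)$.*

**A2).** *Simultaneously for all $v\ge0$,*
$$L(y-vS)=\hat\rho+(1-\hat\rho)\Big(\frac v{\sigma^2}-1\Big)^2+O(\delta)\Big(1+\frac v{\sigma^2}\Big)^2 .$$

**A3).** *If $L(A_j(y))\le1$, then $v_j=\|y-A_j(y)\|/\|S\|$ satisfies $v_j\le C\sigma^2$ and $L(y-v_jS)\le L(A_j(y))+C\delta$.*

*Proof.* Take $\sigma=1$ and $\hat\rho=\sin^2\hat\theta$. The bound on $\hat\theta$ in Section IV-C gives $\hat\rho\le\rho+C\delta$. In the exact mode $\sigma_1=1+O(\epsilon)$. By (7) and (10), both $\|S\|^2/n$ and $\langle S,w\rangle/n$ equal $1-\hat\rho+O(\epsilon)$. This gives A1, and expanding $\|w-vS\|^2$ gives A2.

For A3, the vectors $v_jS$ and $y-A_j(y)$ have the same length, which is at most $C\sqrt n$. By (7), $v_j\le C$. By (6), (10) and (11),
$$\angle(S,w)\le\theta(y)+C\delta\le\angle(u_j(y),w)+C\delta .$$
The cosine rule completes the proof. ∎

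*Remark 3.* By A1, $\bar\sigma^2$ is consistent whenever some member of a polynomial family has vanishing loss. This holds for any design, however underdetermined.

### B. All attainable guarantees

**Definition 1.** A continuous function $f:[0,1)\to[0,\infty)$ is a *universal guarantee* if every polynomial sequence of families admits tuning free estimators $\hat\mu$ such that, for all $\bar\rho<1$ and $t>0$,
$$\sup_{\mu,\sigma}\ \mathbb P\big(\rho\le\bar\rho,\ L(\hat\mu)>f(\rho)+t\big)\to0 .$$

**Theorem 3.** *The function $f$ is a universal guarantee if and only if $f\ge f_a$ for some $a\in[0,1]$. In particular, a universal guarantee with $f(0)=0$ satisfies $f(\rho)\ge\rho/(1-\rho)$ for all $\rho$.*

*Proof.* For sufficiency, use $y-a\bar\sigma^2S$. By A1 and A2, its loss is
$$1-2a+\frac{a^2}{1-\hat\rho}+O(\delta)\le f_a(\rho)+O(\delta).$$

For necessity, take the family $A_j(z)=jz/n$, $0\le j\le n$, and let $\hat\mu$ attain $f$. Let $y$ and $z$ be independent $\mathcal N(0,I_n)$ vectors. For $r\in[0,1)$ put
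$$\mu_r=ry+\sqrt{r(1-r)}\,z .$$
Then $y-\mu_r\sim\mathcal N(0,(1-r)I_n)$ is independent of $\mu_r$. So, for every $r$, the same vector $y$ is an observation of $\mu_r$ with $\sigma^2=1-r$.

Uniformly in $s\in[0,1]$, we have $\|sy-\mu_r\|^2/n\to(s-r)^2+r(1-r)$ in probability. Hence the oracle loss tends to $r$. The loss $L_r$ of $\hat\mu$ for $\mu_r$ is therefore at most $f(r)+o_P(1)$.

Let $\hat a$ be the point of $[0,1]$ nearest to $1-\langle\hat\mu,y\rangle/\|y\|^2$. It does not depend on $r$. Since $z$ is independent of $(y,\hat\mu)$, the error $\hat\mu-\mu_r$ has two orthogonal components that we can bound:

- Along $y$, its length is at least $|1-\hat a-r|\,\|y\|-O_P(1)$.
- Orthogonally to both $y$ and $\hat\mu$, its squared length is $nr(1-r)+o_P(n)$.

Dividing by $n(1-r)$ and using (1), we get $L_r\ge f_{\hat a}(r)-o_P(1)$.

Thus, for any finite set of values $r$ and any $t>0$, some $a\in[0,1]$ satisfies $f_a(r)\le f(r)+t$ at all of them. These constraints define closed subsets of $[0,1]$. By compactness, one $a$ satisfies them all. Finally, $f_a(0)=(1-a)^2$ vanishes only for $a=1$. ∎

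*Remark 4.* The lower bound places no limit on computation, while the upper bound needs only black box calls. By (1), a universal guarantee can equal the oracle loss at only one value of $\rho$.

### C. Models in which tuning is free

The worst case need not occur in a particular model. Let $\Theta_n$ be any set of pairs $(\mu,\sigma)$. In this subsection, $o_P(1)$ is uniform over $\Theta_n$.

**Theorem 4.** *Suppose some polynomial family has oracle loss at most $\bar\rho+o_P(1)$ on $\Theta_n$, where $\bar\rho<1$. Then the following are equivalent.*

**B1).** *Some tuning free statistic $\hat v$ satisfies $\hat v/\sigma^2=1+o_P(1)$.*

**B2).** *Every polynomial family admits a tuning free estimator with $L(\hat\mu)\le\rho+o_P(1)$.*

*Proof.* Let $\mathcal A_0$ be the family in the hypothesis. We apply Theorem 2 with $(1+\bar\rho)/2$ in place of $\bar\rho$.

Assume B1. Add $\mathcal A_0$ to the given family, which can only lower $\rho$. By A2, the estimator $y-\hat vS$ satisfies B2.

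Assume B2. We construct families $\mathcal A_i$, with oracle losses $\rho_i$, by induction. Given $\mathcal A_{i-1}$, use B2 to obtain a tuning free $\hat\mu_i$ with $L(\hat\mu_i)\le\rho_{i-1}+o_P(1)$. Run TF-RS in the exact mode, with fresh random numbers, on the one member family $\{\hat\mu_i\}$. Let $S_i$, $\hat\rho_i$ and $v_i=\|y-\hat\mu_i\|/\|S_i\|$ be the quantities of Theorem 2, with $v_i=0$ if $S_i=0$. Note that $v_i$ is tuning free. Define
$$\mathcal A_i=\{\,y-e^{l/n}S_i:\ l\in\mathbb Z,\ |l|\le2n^2\,\},$$
whose seed consists of all random numbers used so far.

One of the values $e^{l/n}$ is within the factor $e^{1/n}$ of $\sigma^2$. So A2 gives $\rho_i\le\hat\rho_i+o_P(1)$. By A2 and A3,
$$\hat\rho_i+(1-\hat\rho_i)\Big(\frac{v_i}{\sigma^2}-1\Big)^2\le L(\hat\mu_i)+o_P(1)\le\rho_{i-1}+o_P(1).$$
Hence $\hat\rho_i$ and $\rho_i$ are at most $\bar\rho+o_P(1)$, so the induction continues. Moreover,
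$$(1-\bar\rho)\Big(\frac{v_i}{\sigma^2}-1\Big)^2\le\rho_{i-1}-\rho_i+o_P(1).$$

Sum over $i\le K$ for fixed $K$. By convexity, the average $\hat v$ of $v_1,\dots,v_K$ satisfies
$$\Big(\frac{\hat v}{\sigma^2}-1\Big)^2\le\frac{\bar\rho}{(1-\bar\rho)K}+o_P(1).$$
Letting $K$ grow sufficiently slowly with $n$ proves B1. ∎

*Remark 5.* Tuning free methods are often proposed as a way around estimating $\sigma^2$. Theorem 4 shows that, if the aim is to match every tuned algorithm, the two problems are equivalent.

## VI. Tuning Free Sparse Regression with an Arbitrary Design

By Theorem 1, it suffices to design an estimator that is told all the parameters it needs. We use this to treat sparse regression with no assumption on $X$. For $J\subseteq[p]$ define
$$\Lambda_J=\Big(1+\frac{\|(I_n-P_J)\mu\|^2}{n\sigma^2}\Big)\binom p{|J|}^{2/n}.$$

**Theorem 5.** *There is a randomized estimator depending only on $(X,y)$ with the following property. For every sequence $(X,\mu,\sigma,J)$ with $n\to\infty$, $|J|=o(p)$ and $\Lambda_J$ bounded, with probability tending to one,*
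$$L(\hat\mu)\le(1+o(1))(\Lambda_J-1)+O\Big(\frac{\log^3n}n\Big).$$

Constants in this section may depend on the bound on $\Lambda_J$.

### A. From a density to an estimator

Let $q$ be a finite mixture of nondegenerate Gaussian densities on $\mathbb R^n$. Its Knothe–Rosenblatt map $T_q$ has coordinates $T_i(z)=\Phi^{-1}(F_i(z_i\mid z_1,\dots,z_{i-1}))$. Here $F_i$ is the conditional distribution function under $q$, and $\Phi$ is the standard normal distribution function. The map is smooth and triangular, with
$$\partial_iT_i>0,\qquad \prod_i\partial_iT_i=q/\phi(T_q).$$
The next proof uses the interpolation of triangular maps due to Knothe [18], in the spirit of Talagrand's transport inequality [19].

**Lemma 3.** *Let $Y=m+z$, with $m$ fixed and $z\sim\mathcal N(0,I_n)$. Let $\Lambda\ge1$, $0<b\le\frac12$ and $x>0$, and suppose $r=(1-1/\Lambda)/(1-b)\le1$. Outside an event of probability at most $e^{-x}$, the condition $q(Y)\ge\Lambda^{-n/2}\phi(z)$ implies*
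$$\big\|Y-(1-r)\sqrt\Lambda\,T_q(Y)-m\big\|^2\le r\|z\|^2+4x/b .$$

*Proof.* Let $\Omega$ be the set of $z$ satisfying the condition. Put $V=\sqrt\Lambda\,T_q(m+z)$ and $\Psi(z)=(1-b)z+bV$. The map $\Psi$ is triangular with positive diagonal derivatives, so it is injective. On $\Omega$, the weighted arithmetic-geometric mean inequality gives
$$\det\nabla\Psi\ge(\det\nabla V)^b\ge\exp\Big(\frac b2\big(\|V\|^2/\Lambda-\|z\|^2\big)\Big).$$
Also $\|\Psi\|^2=(1-b)\|z\|^2+b\|V\|^2-b(1-b)\|z-V\|^2$. By a change of variables,
$$1\ge\int_\Omega\phi(\Psi)\det\nabla\Psi\,dz\ge\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\frac{b(1-b)}2\big(\|z-V\|^2-r\|V\|^2\big)\Big)\Big].$$
By Markov's inequality, $\|z-V\|^2-r\|V\|^2\le4x/b$ on $\Omega$, except with probability $e^{-x}$. The result follows from the identity
$$\|z-(1-r)V\|^2=r\|z\|^2+(1-r)\big(\|z-V\|^2-r\|V\|^2\big).\qquad∎$$

### B. Proof of Theorem 5

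*The family.* Let $\mathcal G=\{e^{i/n}:i\in\mathbb Z,\ |i|\le n^2\}$. The parameters are $s,\kappa,\Lambda\in\mathcal G$ with $\kappa,\Lambda\ge1$, an integer $0\le k\le\min(n,p)$, and $b\in\{1/2,1/3,\dots,1/n\}$. The seed is $g'\sim\mathcal N(0,I_n)$. On input $y'$, put $\nu=s\sqrt{1+b^2}$ and
$$Y=\frac{y'-sbg'}\nu,\qquad Y'=\frac{y'+sg'/b}\nu .$$
Let $q$ be the uniform mixture, over all $K\subseteq[p]$ of size $k$, of the laws
$$\mathcal N\big(P_KY',\ b^{-2}P_K+\kappa(I_n-P_K)\big).$$
The output is $\nu\big(Y-(1-r)\sqrt\Lambda\,T_q(Y)\big)$, with $r$ as in Lemma 3. This family is polynomial, and $\hat\mu$ is obtained from it by TF-RS in the fast mode.

*The oracle's parameters.* Fix $\tau\in\mathcal T$ and take the input $y'=y+\tau g$. Let $s$ be the smallest grid point that is at least $\sqrt{\sigma^2+\tau^2}$. By (3), at a cost $O(n^{-1/2})$ in probability, we may assume $y'\sim\mathcal N(\mu,s^2I_n)$. Then
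$$Y=\mu/\nu+z,\qquad Y'=\mu/\nu+z'/b,$$
where $z$ and $z'$ are independent standard Gaussian vectors.

Put $D=\Lambda_J-1$, $k=|J|$ and $d=(I_n-P_J)\mu/\nu$. Take $1/b=\lceil\min\{\log n,\log(p/k)\}\rceil$, with $\log(p/0)=\infty$. Let $\kappa$ be the smallest grid point that is at least $1+\|d\|^2/n$. Since $\nu\ge\sigma$, we have $\kappa-1\le C(D+1/n)$. Since $b\to0$ and $nD\ge2k\log(p/k)$,
$$\xi:=bD+\frac{k\log(1/b)+(\log n)/b}n=o(D)+O\Big(\frac{\log^2n}n\Big).$$

*The condition of Lemma 3.* Keeping only the component $K=J$ of $q$ gives
$$2\log\frac{\phi(z)}{q(Y)}\le2\log\binom pk+n\log\kappa+2k\log\frac1b+\|P_J(bz-z')\|^2+\frac{\|z+d\|^2}\kappa-\|z\|^2 .$$
The first two terms sum to at most $n\log\Lambda_J+1$. By (2), with probability $1-O(1/n)$, the fourth term is at most $C(k+\log n)$. Since $\|d\|^2\le n(\kappa-1)$, with the same probability the last two terms sum to at most
$$(\kappa-1)\big|n-\|z\|^2\big|+2|\langle z,d\rangle|\le C\sqrt{n(\kappa-1)\log n}\le Cn\xi .$$
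The total is at most $n\log\Lambda_J+C_0n\xi$ for a constant $C_0$. The condition therefore holds if $\Lambda$ is the smallest grid point that is at least $\Lambda_Je^{C_0\xi}$. For this choice, $r\le D/(1+D)+C\xi$, which is below one for large $n$.

*Conclusion.* Apply Lemma 3 conditionally on $Y'$, with $x=\log n$. We have $\nu^2=(1+o(1))\sigma^2$ and $\|z\|^2=(1+o_P(1))n$, and $\mathcal T$ has bounded size. So, with probability tending to one,
$$\rho^+\le(1+o(1))\frac D{1+D}+O\Big(\frac{\log^2n}n\Big).$$
As $D$ is bounded, this is below a fixed $\bar\rho<1$. Theorem 1(b), with $\epsilon^2=O(\log^2n/n)$, completes the proof. ∎

*Remark 6.* Let $\mu=X\beta$ with $k_0=o(p)$ and $\log^3n\ll k_0\log(p/k_0)\ll n$. Theorem 5 gives
$$\|\hat\mu-X\beta\|^2\le(2+o(1))\,\sigma^2k_0\log(p/k_0)$$
for every $X$, with neither $k_0$ nor $\sigma^2$ known. Su and Candès [20] obtain the constant 2, and prove it optimal, for Gaussian designs with known $\sigma^2$. For arbitrary designs and known $\sigma^2$, exponential weighting [21] gives the constant 4. Bounding expected loss by a coding redundancy is familiar from progressive mixtures [22]. Theorem 5 also covers $\log\binom p{k_0}$ equal to any fixed multiple of $n$, where it gives an explicit exponent in an upper bound of the exponential form found in [5].

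*Remark 7.* The family used here sums over all supports, so Theorem 5 makes no claim of computational efficiency.

## VII. Conclusion and Future Research

In Gaussian noise, every algorithm can be made tuning free. The exact worst case cost is the factor $1/(1-\rho)$, which tends to one when the tuned algorithm removes almost all the noise. In a given model, the cost disappears precisely when the noise variance can be estimated.

These results concern the error in $\mu$ and hold in probability. Their constants have not been optimized, and no numerical study is reported. We do not know whether the remainder $n^{-1/2+o(1)}$ is necessary when competing with the oracle on the unperturbed data. The exact price of an unknown noise covariance or an unknown noise distribution is also left open.
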